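# Error estimates and lower bounds for simultaneous compressed sensing outside the energy norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous compressed sensing (SCS) method of Dexter, Tran and Webster recovers a Hilbert-valued solution map from $m$ samples, with an error bound in the norm used for regularization. We ask how accurate a single reconstruction can be in other norms. Under a restricted isometry condition of order proportional to $t$, we prove an oracle inequality for SCS that holds in all weaker Hilbertian seminorms at once.

Consider exact polynomial data whose coefficients are $\ell_p$-summable in the regularization norm and $\ell_q$-summable in a weaker seminorm, with $0<q\le p\le1$. The exponent of convergence in $t$ then improves from $(1-p/2)/p$ to $(1-q/2)/p$ in that seminorm. For bounded orthonormal systems, no method that is not told the seminorm can do better, up to logarithmic factors, even with adaptive and randomized sampling. For the Chebyshev system and nonadaptive sampling, this limit already holds for scalar quantities of interest.

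For exact data, we also determine the oversampling needed for best $s$-term accuracy in many Hilbert norms at once. Up to logarithms, the factor is $\kappa$ for all norms that are $\kappa$-equivalent to a given one, and $K$ for $K$ arbitrary prescribed norms. We apply the results to affine diffusion problems.

## 1. Introduction

We study the approximation of the solution map $y\mapsto u(y)\in\mathcal V$ of a parameterized boundary value problem
$$\mathcal D(u,y)=0\quad\text{in }D,\qquad y\in\mathcal U\subset\mathbb R^d,$$
where $\mathcal V$ is a real Hilbert space. Standard compressed sensing approximates one functional $G(u(y))$ at a time [20]. Dexter, Tran and Webster [14] instead recover the whole map. Their method, SCS, minimizes the sum of the energy norms of the polynomial coefficients subject to a data constraint. They prove a best $s$-term error estimate in the energy norm, and they stress that the choice of this norm matters.

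A global surrogate is later used for other purposes. One evaluates functionals chosen after the computation, restricts the solution to subdomains, or measures it in $L^2(D)$. In such a seminorm $\mathcal W$, the solution can be much sparser than in $\mathcal V$. Does SCS benefit from this without being told $\mathcal W$? Could another method benefit more?

The existing theory does not answer these questions. The weighted, square-root and Banach-valued developments of SCS [2, 3, 11] bound the error through the norm used by the decoder. The lower bounds of [4] show that the exponent $1/p-1/2$ is optimal in that norm. Bounds that are uniform over functionals appear in [5], with no better exponent. Comparisons of mixed-norm recovery with other joint-sparse decoders [13, 21] concern exact recovery. Linear methods transfer from scalars to every Hilbert norm [8], but SCS is nonlinear and depends on the norm. We know of no earlier estimate or lower bound of the kind proved here.

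Our main estimate, Theorem 4.3, assumes the restricted isometry condition (3.3) at sparsity level $t$. For exact data it states that the SCS solution $\mathbf c^\#$ satisfies
$$\|\mathbf c-\mathbf c^\#\|_{\mathcal W,2}^2\le C\lambda\sum_\nu\min\{\|c_\nu\|_{\mathcal W},\lambda\},\qquad \lambda=\frac{\sigma_t(\mathbf c)_{\mathcal V,1}}t,\tag{1.1}$$
for every Hilbertian seminorm with $\|\cdot\|_{\mathcal W}\le\|\cdot\|_{\mathcal V}$. The notation is defined in Section 3. Taking $\mathcal W=\mathcal V$ returns the estimate of [14].

Suppose the coefficients are $\ell_p$-summable in $\mathcal V$ and $\ell_q$-summable in $\mathcal W$, with $q<p\le1$. There are then three different exponents.

| Reconstruction | Exponent of the error in $\mathcal W$ |
|---|---|
| SCS, by the estimate of [14] | $(1-p/2)/p$ |
| SCS, by (1.1) | $(1-q/2)/p$ |
| A separate reconstruction that is told $\mathcal W$ | $(1-q/2)/q$ |

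Theorem 5.2 shows that the middle exponent is the best possible for methods that are not told $\mathcal W$. On these classes, the rate of [14] can therefore be improved by $(p-q)/(2p)$ and no further.

We also quantify the cost of regularizing with the wrong norm. If the two norms are $\kappa$-equivalent, the estimate of [14] retains best $s$-term accuracy in $L^2_\varrho$ when $t\approx\kappa^2s$. For exact data we show that $t\approx\kappa s$ suffices. We also show that order $\min\{\kappa s,N\}$ samples are necessary to cover all such norms, where $N$ is the size of the basis. For $K$ prescribed norms with no relation among them, the corresponding order is $\min\{Ks,N\}$.

Section 2 recalls the elliptic model, and Section 3 fixes the recovery problems. Section 4 contains the error estimates and Section 5 the lower bounds. Section 6 returns to the elliptic model.

## 2. Background on the parameterized elliptic model

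Let $D\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain and let $f\in L^2(D)$. Give $\mathcal U=[-1,1]^d$ the uniform probability measure. Consider
$$-\nabla\cdot\big(a(x,y)\nabla u(x,y)\big)=f(x)\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,\tag{2.1}$$
with $\mathcal V=H_0^1(D)$ and $\|v\|_{\mathcal V}=\|\nabla v\|_{L^2(D)}$. The following assumptions are used only in Section 6.

- **(A1)** We have $a=1+\psi_0+\sum_{j=1}^dy_j\psi_j$, where $|\psi_0|+\sum_j\rho_j|\psi_j|\le\theta<1$ almost everywhere, for some numbers $\rho_j\ge\rho_*>1$.
- **(A2)** We have $\sum_j\rho_j^{-1/\alpha}\le C_\rho$ for some $\alpha>1/2$.

Conditions of this type were introduced in [7]. They give the best $t$-term rate $t^{-\alpha}$ in the energy norm, independently of $d$.

## 3. Problem setting and recovery methods

Let $\mathcal V$ be any real Hilbert space. Let $(\Psi_\nu)$ be an orthonormal basis of $L^2_\varrho(\mathcal U)$, where $\varrho$ is a probability measure, and write $u=\sum_\nu c_\nu\Psi_\nu$. Fix an index set $\mathcal J$ of size $N$, and put
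$$\mathbf c=(c_\nu)_{\nu\in\mathcal J},\qquad u_{\mathcal J}=\sum_{\nu\in\mathcal J}c_\nu\Psi_\nu,\qquad\Theta=\max_{\nu\in\mathcal J}\|\Psi_\nu\|_\infty .$$
Sample points $y^1,\dots,y^m$ give
$$A=m^{-1/2}\big(\Psi_\nu(y^i)\big)_{i,\nu},\qquad\mathbf u=m^{-1/2}\big(u(y^i)\big)_i=A\mathbf c+\mathbf e .$$

A seminorm $\mathcal W$ on $\mathcal V$ is **admissible** if it comes from a positive semidefinite symmetric bilinear form $\langle\cdot,\cdot\rangle_{\mathcal W}$ and satisfies $\|v\|_{\mathcal W}\le\|v\|_{\mathcal V}$. Up to scaling, examples are $|G(v)|$ for $G\in\mathcal V^*$, local energy seminorms, and the $L^2(D)$ norm. We write
$$\|\mathbf z\|_{\mathcal W,p}=\Big(\sum_\nu\|z_\nu\|_{\mathcal W}^p\Big)^{1/p},\qquad\sigma_s(\mathbf z)_{\mathcal W,1}=\min_{\#S\le s}\|\mathbf z_{S^c}\|_{\mathcal W,1}.$$
Inner products of vectors are summed over their entries.

The SCS problem of [14] is
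$$\operatorname*{minimize}_{\mathbf z\in\mathcal V^N}\ \|\mathbf z\|_{\mathcal V,1}\quad\text{subject to}\quad\|A\mathbf z-\mathbf u\|_{\mathcal V,2}\le\eta .\tag{3.1}$$
We also treat its square-root form [1, 2, 9], which needs no estimate of $\mathbf e$:
$$\operatorname*{minimize}_{\mathbf z\in\mathcal V^N}\ \|\mathbf z\|_{\mathcal V,1}+8\sqrt t\,\|A\mathbf z-\mathbf u\|_{\mathcal V,2}.\tag{3.2}$$
A minimizer is denoted by $\mathbf c^\#$, and $u^\#=\sum_\nu c_\nu^\#\Psi_\nu$. By **exact data** we mean $u=u_{\mathcal J}$ and $\eta=0$.

For an integer $t\ge1$, our hypothesis on $A$ is the restricted isometry property (RIP)
$$\tfrac12\|z\|_2^2\le\|Az\|_2^2\le\tfrac32\|z\|_2^2\qquad\text{for all $128t$-sparse }z\in\mathbb R^N.\tag{3.3}$$
For independent samples from $\varrho$, it holds with probability at least $1-N^{-\log^3N}$ when
$$m\ge C\,\Theta^2\,t\log^4N\tag{3.4}$$
[16, Theorem 12.31]. For bounded $\Theta$, the numbers $t$ and $m$ can thus be taken equal up to logarithmic factors. If $N>m$, then (3.3) forces $128t\le m$.

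**Remark 3.1 (Range of the minimizers).** Project every entry of $\mathbf z$ orthogonally onto the span of the $m$ data. This does not increase the residual. It strictly decreases $\|\mathbf z\|_{\mathcal V,1}$ unless $\mathbf z$ is unchanged. Hence minimizers of (3.1), when it is feasible, and of (3.2) exist, and their entries lie in that span.

## 4. Framework for SCS recovery in other norms

### 4.1. Uniform recovery in all admissible seminorms

We first record standard consequences of the RIP, in the form needed below; compare [14, 16].

**Lemma 4.1.** *Assume (3.3). For every Hilbertian seminorm $\mathcal W$, every $\mathbf z\in\mathcal V^N$, and every $R\subset\mathcal J$ with $\#R\le98t$,*
$$\|\mathbf z\|_{\mathcal W,2}\le2\|A\mathbf z\|_{\mathcal W,2}+\frac{\|\mathbf z\|_{\mathcal W,1}}{4\sqrt t},\tag{4.1}$$
$$\|\mathbf z\|_{\mathcal W,2}\le2\|A\mathbf z\|_{\mathcal W,2}+\frac{\|\mathbf z_{R^c}\|_{\mathcal W,1}}{2\sqrt t}.\tag{4.2}$$
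*Let $\|\mathbf e\|_{\mathcal V,2}\le\eta$, and let $\mathbf c^\#$ solve (3.1) or (3.2). With $\mathbf h=\mathbf c^\#-\mathbf c$ and $\sigma=\sigma_t(\mathbf c)_{\mathcal V,1}$,*
$$\|\mathbf h\|_{\mathcal V,2}\le\frac\sigma{\sqrt t}+8\eta,\qquad\|\mathbf h\|_{\mathcal V,1}+8\sqrt t\,\|A\mathbf h\|_{\mathcal V,2}\le4\sigma+32\sqrt t\,\eta.\tag{4.3}$$

*Proof.* Expand the entries in an orthonormal basis of their span modulo $\mathcal W$-null vectors. This shows that (3.3) also holds for $\|\cdot\|_{\mathcal W,2}$.

Put $k=128t-\#R$. Order $R^c$ by decreasing $\|z_\nu\|_{\mathcal W}$ and cut it into blocks $B_1,B_2,\dots$ of size $k$, the last possibly smaller. Then
$$\sum_{i\ge2}\|\mathbf z_{B_i}\|_{\mathcal W,2}\le k^{-1/2}\|\mathbf z_{R^c}\|_{\mathcal W,1}.$$
Apply the lower RIP bound on $R\cup B_1$ and the upper bound on each remaining block. This gives
$$\|\mathbf z\|_{\mathcal W,2}\le\sqrt2\,\|A\mathbf z\|_{\mathcal W,2}+(1+\sqrt3)\,k^{-1/2}\|\mathbf z_{R^c}\|_{\mathcal W,1}.$$
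The cases $k=128t$ and $k\ge30t$ yield (4.1) and (4.2).

Let $T$ index the $t$ largest entries of $\mathbf c$ in $\mathcal V$. The triangle inequality gives
$$\|\mathbf c^\#\|_{\mathcal V,1}-\|\mathbf c\|_{\mathcal V,1}\ge\|\mathbf h\|_{\mathcal V,1}-2\|\mathbf h_T\|_{\mathcal V,1}-2\sigma.$$
In either problem, comparison with $\mathbf c$ therefore yields
$$\|\mathbf h\|_{\mathcal V,1}+8\sqrt t\,\|A\mathbf h\|_{\mathcal V,2}\le2\sqrt t\,\|\mathbf h\|_{\mathcal V,2}+2\sigma+16\sqrt t\,\eta.$$
By (4.1), the left side is at least $4\sqrt t\,\|\mathbf h\|_{\mathcal V,2}$. This proves (4.3). ∎

Comparing objective values gives information only in $\mathcal V$. To reach $\mathcal W$, we take the optimality condition for $\mathcal V$ and pair it with the error in the inner product of $\mathcal W$. Recall that $\mathbf g$ is a subgradient of $\|\cdot\|_{\mathcal V,1}$ at $\mathbf c^\#$ exactly when $\|g_\nu\|_{\mathcal V}\le1$ for all $\nu$, and $g_\nu=c_\nu^\#/\|c_\nu^\#\|_{\mathcal V}$ whenever $c_\nu^\#\ne0$.

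**Lemma 4.2.** *Suppose that $A^{\mathsf T}\boldsymbol\xi$ is a subgradient of $\|\cdot\|_{\mathcal V,1}$ at $\mathbf c^\#$, for some $\boldsymbol\xi\in\mathcal V^m$. Let $\mathcal W$ be admissible, $\mathbf z\in\mathcal V^N$, $\mathbf h=\mathbf c^\#-\mathbf z$, and $S\subset R\subset\mathcal J$. With the convention $0/0=0$,*
$$Z:=\sum_{\nu\notin S}\frac{\|c_\nu^\#\|_{\mathcal W}^2}{\|c_\nu^\#\|_{\mathcal V}}\le\|\mathbf h_S\|_{\mathcal W,1}+\|\mathbf z_{S^c}\|_{\mathcal W,1}+\langle\boldsymbol\xi,A\mathbf h\rangle_{\mathcal W},\tag{4.4}$$
$$\|\mathbf c^\#_{R^c}\|_{\mathcal W,1}^2\le Z\,\|\mathbf c^\#_{R^c}\|_{\mathcal V,1}.\tag{4.5}$$

*Proof.* Put $\mathbf g=A^{\mathsf T}\boldsymbol\xi$. Since $A$ has scalar entries, $\langle\boldsymbol\xi,A\mathbf h\rangle_{\mathcal W}=\sum_\nu\langle g_\nu,h_\nu\rangle_{\mathcal W}$. Also $\|g_\nu\|_{\mathcal W}\le1$.

For $\nu\in S$, the summand is at least $-\|h_\nu\|_{\mathcal W}$. For $\nu\notin S$, it is at least $\|c_\nu^\#\|_{\mathcal W}^2/\|c_\nu^\#\|_{\mathcal V}-\|z_\nu\|_{\mathcal W}$. Summing gives (4.4). Inequality (4.5) is Cauchy–Schwarz. ∎

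**Theorem 4.3.** *Assume (3.3), and consider either of the following cases.*

1. *$\mathbf c^\#$ solves (3.2). Put $\eta=\|\mathbf e\|_{\mathcal V,2}$.*
2. *$\mathbf c^\#$ solves (3.1) with $\eta\ge\|\mathbf e\|_{\mathcal V,2}$, and $A$ has rank $m$. Put $Q=\sqrt N/s_m(A)$, where $s_m(A)$ is the $m$-th singular value.*

*Define*
$$\lambda=\frac{\sigma_t(\mathbf c)_{\mathcal V,1}}t+\frac\eta{\sqrt t},\qquad\Delta_{\mathcal W}=\Big(\lambda\sum_{\nu\in\mathcal J}\min\{\|c_\nu\|_{\mathcal W},\lambda\}\Big)^{1/2}.$$
*Then, with an absolute constant $C$ and for all admissible $\mathcal W$ at once,*
$$\|\mathbf c-\mathbf c^\#\|_{\mathcal W,2}+t^{-1/2}\|\mathbf c-\mathbf c^\#\|_{\mathcal W,1}\le C(\Delta_{\mathcal W}+\varepsilon_{\mathcal W}).\tag{4.6}$$
*Here $\varepsilon_{\mathcal W}=\|\mathbf e\|_{\mathcal W,2}$ in case 1, and $\varepsilon_{\mathcal W}=\eta+(\lambda Q\|\mathbf e\|_{\mathcal W,2})^{1/2}$ in case 2. For exact data, $\varepsilon_{\mathcal W}=0$ and the rank assumption is unnecessary.*

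*Proof.* If $\lambda=0$, then $\mathbf c^\#=\mathbf c$ by (4.3). Assume $\lambda>0$. Put $\mathbf h=\mathbf c^\#-\mathbf c$, $X=\|\mathbf h\|_{\mathcal W,2}$, $\Delta=\Delta_{\mathcal W}$, and
$$S=\{\nu:\|c_\nu\|_{\mathcal W}>\lambda\},\qquad M=\Delta^2/\lambda=\lambda\,\#S+\|\mathbf c_{S^c}\|_{\mathcal W,1}.$$
Admissibility gives $M\le t\lambda+\sigma_t(\mathbf c)_{\mathcal V,1}\le2t\lambda$. Hence $\#S\le2t$ and $M\le\sqrt{2t}\,\Delta$. Since $\lambda\sqrt{\#S}\le\Delta$, we also have
$$\lambda\big(\|\mathbf h_S\|_{\mathcal W,1}+\|\mathbf c_{S^c}\|_{\mathcal W,1}\big)\le H:=\Delta X+\Delta^2.\tag{4.7}$$
Write $\mathbf r=\mathbf u-A\mathbf c^\#=\mathbf e-A\mathbf h$.

*Case 1.* Optimality provides $\boldsymbol\xi$ as in Lemma 4.2, with
$$\|\boldsymbol\xi\|_{\mathcal V,2}\le8\sqrt t,\qquad\mathbf r=\beta\boldsymbol\xi,\qquad\beta=\frac{\|\mathbf r\|_{\mathcal V,2}}{8\sqrt t}.$$
By (4.3), $\|\mathbf r\|_{\mathcal V,2}\le5\sqrt t\,\lambda$, so $\beta\le\lambda$. Multiply (4.4), with $\mathbf z=\mathbf c$, by $\beta$. Using $Z\ge0$ and (4.7), we get $0\le H+\langle\mathbf e-A\mathbf h,A\mathbf h\rangle_{\mathcal W}$. Therefore
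$$\|A\mathbf h\|_{\mathcal W,2}^2\le2H+\|\mathbf e\|_{\mathcal W,2}^2.$$

Every subset $B$ of the support of $\mathbf c^\#$ with $\#B\le128t$ satisfies
$$\#B=\|(A^{\mathsf T}\boldsymbol\xi)_B\|_{\mathcal V,2}^2\le\tfrac32\cdot64t=96t.$$
So the support has at most $96t$ elements. Let $R$ be its union with $S$. Then $\#R\le98t$ and $\|\mathbf h_{R^c}\|_{\mathcal W,1}\le M\le\sqrt{2t}\,\Delta$.

*Case 2.* If $\eta>0$, the rank assumption gives a strictly feasible point. There is then a multiplier $\boldsymbol\xi$ as in Lemma 4.2 that is a nonnegative multiple of $\mathbf r$. If $\eta=0$, then $\mathbf r=0$, and a multiplier exists because the normal space of the constraint is $A^{\mathsf T}\mathcal V^m$.

In both situations $\langle\boldsymbol\xi,\mathbf r\rangle_{\mathcal W}\ge0$. Moreover, $\|A^{\mathsf T}\boldsymbol\xi\|_{\mathcal V,2}\le\sqrt N$ gives $\|\boldsymbol\xi\|_{\mathcal V,2}\le Q$. Thus
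$$\langle\boldsymbol\xi,A\mathbf h\rangle_{\mathcal W}\le Q\|\mathbf e\|_{\mathcal W,2}.$$
For exact data the left side is zero, whatever the rank. Now (4.4) and (4.7) give $\lambda Z\le H+\varepsilon_{\mathcal W}^2$.

Let $R=S\cup T$, where $T$ indexes the $t$ largest entries of $\mathbf c$ in $\mathcal V$. Then $\#R\le3t$, and (4.3) gives $\|\mathbf c^\#_{R^c}\|_{\mathcal V,1}\le32t\lambda$. By (4.5),
$$\|\mathbf h_{R^c}\|_{\mathcal W,1}\le\sqrt{2t}\,\Delta+\big(32t(H+\varepsilon_{\mathcal W}^2)\big)^{1/2}.$$
Also $\|A\mathbf h\|_{\mathcal W,2}\le2\eta$.

*Conclusion.* In both cases we have a set $R$ with $\#R\le98t$ and
$$\|A\mathbf h\|_{\mathcal W,2}+t^{-1/2}\|\mathbf h_{R^c}\|_{\mathcal W,1}\le C\big(\sqrt{\Delta X}+\Delta+\varepsilon_{\mathcal W}\big).$$
By (4.2), a bound of the same form holds for $X$. Young's inequality then gives $X\le C(\Delta+\varepsilon_{\mathcal W})$. Finally, $\|\mathbf h\|_{\mathcal W,1}\le\sqrt{98t}\,X+\|\mathbf h_{R^c}\|_{\mathcal W,1}$. ∎

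**Remark 4.4 (Related ideas).** The bound on the support in case 1 is a familiar argument for the Lasso [10]. Capped $\ell_1$ sums are a standard measure of sparsity in statistics [22]. The singular value $s_m(A)$ plays a similar role for unknown errors in [12]. The view of joint-sparse minimizers as weighted least-squares solutions with common weights, as in [15], motivates Lemma 4.2.

### 4.2. Error estimates in weaker, equivalent and unrelated norms

For every $s\ge1$ we have $\Delta_{\mathcal W}^2\le s\lambda^2+\lambda\,\sigma_s(\mathbf c)_{\mathcal W,1}$, and hence
$$\Delta_{\mathcal W}\le\frac{\sigma_s(\mathbf c)_{\mathcal W,1}}{2\sqrt s}+\sqrt{\frac st}\,\Big(\frac{\sigma_t(\mathbf c)_{\mathcal V,1}}{\sqrt t}+\eta\Big).\tag{4.8}$$
The first term is the usual best $s$-term benchmark in $\mathcal W$. The second is the energy-norm error bound, reduced by the factor $\sqrt{s/t}$.

For $0<q\le p\le1$, let $\mathcal K_{p,q}$ be the set of pairs $(u,\mathcal W)$ with $\mathcal W$ admissible and
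$$\|\mathbf c\|_{\mathcal V,p}\le1,\qquad\|\mathbf c\|_{\mathcal W,q}\le1,\qquad\sup_y\|u(y)-u_{\mathcal J}(y)\|_{\mathcal V}\le m^{-1/q}.$$
The last condition makes the truncation error negligible.

**Corollary 4.5.** *Assume (3.3) and $N>m$. For all $(u,\mathcal W)\in\mathcal K_{p,q}$, every solution of (3.2) satisfies*
$$\|u-u^\#\|_{L^2_\varrho(\mathcal U;\mathcal W)}\le C\,t^{-(1-q/2)/p}.$$
*For exact data, the same holds for (3.1).*

*Proof.* Stechkin's inequality gives $\sigma_t(\mathbf c)_{\mathcal V,1}\le t^{1-1/p}$. Both $\|\mathbf e\|_{\mathcal V,2}$ and the truncation error are at most $m^{-1/q}\le t^{-1/p}$. So $\lambda\le2t^{-1/p}$. Since $\min\{x,\lambda\}\le\lambda^{1-q}x^q$,
$$\Delta_{\mathcal W}^2\le\lambda^{2-q}\|\mathbf c\|_{\mathcal W,q}^q.\tag{4.9}$$
Apply (4.6) and Parseval's identity. ∎

Call an admissible norm **$\kappa$-equivalent** if $\|v\|_{\mathcal V}\le\kappa\|v\|_{\mathcal W}$ for all $v$.

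**Corollary 4.6.** *Assume (3.3), exact data, and $1\le s\le t$. For all $\kappa$-equivalent $\mathcal W$, solutions of (3.1) and (3.2) satisfy*
$$\|\mathbf c-\mathbf c^\#\|_{\mathcal W,2}\le C\Big(\frac{\kappa s}t+\sqrt{\frac{\kappa s}t}\,\Big)\frac{\sigma_s(\mathbf c)_{\mathcal W,1}}{\sqrt s},\tag{4.10}$$
$$\|\mathbf c-\mathbf c^\#\|_{\mathcal W,1}\le C\Big(\kappa\sqrt{\frac st}+\sqrt\kappa\Big)\sigma_s(\mathbf c)_{\mathcal W,1}.\tag{4.11}$$

*Proof.* Insert $\lambda\le\kappa\,\sigma_s(\mathbf c)_{\mathcal W,1}/t$ in $\Delta_{\mathcal W}^2\le s\lambda^2+\lambda\,\sigma_s(\mathbf c)_{\mathcal W,1}$, and use (4.6). ∎

When finitely many norms are prescribed, no equivalence among them is needed.

**Theorem 4.7.** *Let $\mathcal W_1,\dots,\mathcal W_K$ be inner-product norms on a real vector space. Assume (3.3) with $t\ge Ks$. From exact data $A\mathbf c$, at most $K+1$ problems of the form (3.1) produce one vector $\mathbf c^\#$ with*
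$$\|\mathbf c-\mathbf c^\#\|_{\mathcal W_k,2}\le11\,\frac{\sigma_s(\mathbf c)_{\mathcal W_k,1}}{\sqrt s},\qquad k=1,\dots,K.$$

*Proof.* By Remark 3.1, all the minimization problems can be solved in the span of the data. Let $\mathbf z^k$ solve (3.1) in the norm $\mathcal W_k$, and put $\tau_k=\sigma_s(\mathbf z^k)_{\mathcal W_k,1}$. By (4.3),
$$\|\mathbf c-\mathbf z^k\|_{\mathcal W_k,2}\le\frac{\sigma_s(\mathbf c)_{\mathcal W_k,1}}{\sqrt s},\qquad\tau_k\le5\,\sigma_s(\mathbf c)_{\mathcal W_k,1}.\tag{4.12}$$
If some $\tau_k=0$, then $\mathbf z^k$ is $s$-sparse. Applying (4.3) with $\mathbf z^k$ in place of $\mathbf c$ shows that all the $\mathbf z^j$ coincide, and we return this vector.

Otherwise, rescale the norms so that every $\tau_k=1$. Let $\mathbf c^\#$ solve (3.1) for the norm $\|v\|_{\mathcal V}^2=\sum_k\|v\|_{\mathcal W_k}^2$. Each $\mathcal W_k$ is then admissible. Let $S_k$ index the $s$ largest entries of $\mathbf z^k$ in $\mathcal W_k$, and put
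$$R=\bigcup_kS_k,\qquad X=\max_k\|\mathbf c^\#-\mathbf z^k\|_{\mathcal W_k,2}.$$

Apply Lemma 4.2 to $(\mathcal W_k,\mathbf z^k,S_k)$. Since $A(\mathbf c^\#-\mathbf z^k)=0$, the corresponding sums satisfy $Z_k\le1+\sqrt s\,X$. The definition of $\mathcal V$ gives
$$\|\mathbf c^\#_{R^c}\|_{\mathcal V,1}\le\sum_kZ_k\le K(1+\sqrt s\,X).$$
So (4.5) yields $\|\mathbf c^\#_{R^c}\|_{\mathcal W_k,1}\le\sqrt K(1+\sqrt s\,X)$. As $\#R\le t$, inequality (4.2) gives
$$X\le\frac{1+\sqrt K(1+\sqrt s\,X)}{2\sqrt t}\le\frac1{\sqrt s}+\frac X2.$$
Thus $X\le2/\sqrt s$. Undo the scaling and use (4.12). ∎

## 5. Lower bounds for arbitrary sampling methods

In Lemma 5.1 and Theorems 5.2 and 5.3, $\mathcal V$ is infinite-dimensional. A **method** chooses $m$ points, observes the exact values $u(y^i)$, and returns some $\hat u\in L^2_\varrho(\mathcal U;\mathcal V)$. Its steps are measurable and may be randomized and adaptive. It may depend on $\mathcal V$, the basis, and the parameters of the class, but not on $\mathcal W$. Its error is
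$$\operatorname{err}(u,\mathcal W)=\big(\mathbb E\,\|u-\hat u\|^2_{L^2_\varrho(\mathcal U;\mathcal W)}\big)^{1/2}.$$

### 5.1. Optimality of the convergence rate

We use Bakhvalov's device of averaging over inputs; see [19].

**Lemma 5.1.** *Let $f_1,\dots,f_\ell$ be real functions with $\|\sum_kx_kf_k\|_{L^2_\varrho}\ge\beta\|x\|_2$ for all $x\in\mathbb R^\ell$. Let $(v_k)$ be a uniformly random orthonormal basis of a fixed $\ell$-dimensional subspace $\mathcal V_0\subset\mathcal V$, independent of the method, and put $u=\sum_kf_kv_k$. Suppose that, with probability at least $1/2$, the vectors $a_i=(f_k(y^i))_k$ span a space of dimension at most $\ell/2$. Then*
$$\mathbb E\sum_{k=1}^\ell\big\|\langle u-\hat u,v_k\rangle_{\mathcal V}\big\|_{L^2_\varrho}^2\ge\frac{\beta^2\ell}4.$$

*Proof.* Fix the method's random choices. Identify $\mathcal V_0$ with $\mathbb R^\ell$, and let $O$ be the orthogonal matrix with rows $v_k$. The $i$-th observation is $a_i^{\mathsf T}O$.

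Let $\Gamma_i$ be the group of orthogonal matrices fixing $a_1,\dots,a_i$. Given the first $i$ observations, the law of $O$ is invariant under left multiplication by $\Gamma_i$. This holds for $i=0$. For the induction step, $a_i$ is determined by the earlier observations, and the compact subgroup $\Gamma_i\subset\Gamma_{i-1}$ leaves the new observation unchanged. Conditioning on that observation therefore preserves invariance under $\Gamma_i$.

Let $P$ be the orthogonal projector onto $\{a_1,\dots,a_m\}^\perp$. Given all observations, $O$ and $(I-2P)O$ have the same law. The corresponding functions $u$ and $\tilde u$ produce the same output, and
$$\|u-\tilde u\|^2_{L^2_\varrho(\mathcal U;\mathcal V)}\ge4\beta^2\|PO\|_F^2=4\beta^2\operatorname{rank}P.$$
Let $\hat u_0$ be the projection of $\hat u$ onto $\mathcal V_0$. By the parallelogram law, the conditional mean of $\|u-\hat u_0\|^2$ is at least $\beta^2\operatorname{rank}P$. This squared norm is the sum in the statement, and $\mathbb E\operatorname{rank}P\ge\ell/4$. ∎

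**Theorem 5.2.** *Let $0<q\le p\le1$. There is $c_{p,q}>0$ with the following properties.*

1. *For any orthonormal system with $N\ge2m$, every method satisfies*
$$\sup_{(u,\mathcal W)\in\mathcal K_{p,q}}\operatorname{err}(u,\mathcal W)\ge c_{p,q}\,m^{-(1-q/2)/p}.\tag{5.1}$$
2. *Take the univariate Chebyshev system, with $\mathcal J=\{0,\dots,N-1\}$ and $N\ge30m^2$. For every method with nonadaptive, possibly random, points, (5.1) holds even when $\mathcal W$ is restricted to the seminorms $|G(\cdot)|$ with $\|G\|_{\mathcal V^*}=1$.*

*Proof.* (1) Put $\ell=2m$ and $\gamma=\ell^{-1/p}$. Apply Lemma 5.1 with $f_k=\gamma\Psi_{\nu_k}$, for distinct $\nu_k\in\mathcal J$. Then $\|\mathbf c\|_{\mathcal V,p}=1$ and $\beta=\gamma$.

Let $b=\lfloor\gamma^{-q}\rfloor\in[1,\ell]$. Choose $B\subset\{1,\dots,\ell\}$ of size $b$ uniformly and independently of everything else. Let $P_B$ project onto $\operatorname{span}\{v_k:k\in B\}$, and put $\|v\|_{\mathcal W}=\|P_Bv\|_{\mathcal V}$.

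Then $\|\mathbf c\|_{\mathcal W,q}=\gamma b^{1/q}\le1$, so $(u,\mathcal W)\in\mathcal K_{p,q}$. By Lemma 5.1, the average squared error is at least $\gamma^2b/4\ge\gamma^{2-q}/8$. Some pair has at least the average error.

(2) Write $y=\cos\phi$. Then $d\varrho=d\phi/\pi$ on $[0,\pi]$, $\Psi_0=1$, and $\Psi_\nu=\sqrt2\cos\nu\phi$ for $\nu\ge1$. Put
$$b=\lceil m^{q/p}\rceil,\qquad s=3b,\qquad\ell=\lceil4m/b\rceil,$$
so that $\ell s\le15m$.

Among the $b$ disjoint intervals $3\pi i<s\phi<3\pi(i+1)$, $0\le i<b$, fix one that contains at most $m/b$ sample points on average. With probability at least $1/2$ it contains at most $\ell/2$ points. Fix $\chi\in C_c^\infty(0,3\pi)$ with $\chi=1$ on $[\pi,2\pi]$. For $\gamma>0$, define
$$f_k(\cos\phi)=\gamma s\,\chi(s\phi-3\pi i)\cos(ks\phi),\qquad k=1,\dots,\ell.$$
These functions vanish outside the chosen interval, so the dimension hypothesis of Lemma 5.1 holds. The cosines are orthogonal on $s\phi\in[(3i+1)\pi,(3i+2)\pi]$. We may therefore take $\beta^2=\gamma^2s/2$.

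Fix $L\ge2+2/q$. Substituting $x=s\phi$ and using the rapid decay of the Fourier transform of $\chi$, we get
$$|\langle f_k,\Psi_\nu\rangle|\le C\gamma\,(1+|k-\nu/s|)^{-L}.$$
Let $G_k=\langle\cdot,v_k\rangle_{\mathcal V}$, so that $G_k(u)=f_k$. Then
$$\sum_\nu|G_k(c_\nu)|^q\le C\gamma^qs,\qquad\sum_\nu\|c_\nu\|_{\mathcal V}^p\le\sum_{k,\nu}|G_k(c_\nu)|^p\le C\gamma^pm.$$
For $\nu\ge N$ we have $|k-\nu/s|\ge\nu/(2s)$. Since $N/s\ge10m$, it follows that
$$\sup_y\|u(y)-u_{\mathcal J}(y)\|_{\mathcal V}\le C\gamma\,\ell s\,(N/s)^{1-L}\le C\gamma\,m^{2-L}.$$

Choose $\gamma=c\,m^{-1/p}$ with $c=c(p,q)$ small. As $s\le6m^{q/p}$, every pair $(u,|G_k|)$ then lies in $\mathcal K_{p,q}$. By Lemma 5.1, one of these pairs has squared error at least $\gamma^2s/8\ge c'm^{-(2-q)/p}$. ∎

In part 2, $\Theta=\sqrt2$. Applying (4.3) to the scalar data $G(u(y^i))$ recovers each functional separately at the rate $t^{-(1-q/2)/q}$, from the same samples. When $q<p$ and $N$ is polynomial in $m$, the theorem shows that no single surrogate attains this rate for all of these functionals.

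### 5.2. Sample complexity for families of norms

**Theorem 5.3.** *Let $N\ge2m$, $1\le s\le m$ and $\kappa\ge1$. For every method there are $u=u_{\mathcal J}$ and a $\kappa$-equivalent norm $\mathcal W$ with $\sigma_s(\mathbf c)_{\mathcal W,1}>0$ and*
$$\operatorname{err}(u,\mathcal W)\ge\frac1{16}\Big(\frac{\kappa s}m+\sqrt{\frac{\kappa s}m}\,\Big)\frac{\sigma_s(\mathbf c)_{\mathcal W,1}}{\sqrt s}.\tag{5.2}$$

*Proof.* Use the construction of Theorem 5.2(1) with $\ell=2m$, $\gamma=1$ and $b=\max\{s,\lceil\ell/\kappa\rceil\}$. Define
$$\|v\|_{\mathcal W}^2=\|P_Bv\|_{\mathcal V}^2+\kappa^{-2}\|v-P_Bv\|_{\mathcal V}^2.$$
Put $\vartheta=\kappa s/m$. Since $b-s\le\ell/\kappa$,
$$0<\sigma_s(\mathbf c)_{\mathcal W,1}=b-s+\frac{\ell-b}\kappa\le\frac{2\ell}\kappa=\frac{4s}\vartheta.$$
By Lemma 5.1, some pair has error at least $\frac12\sqrt b\ge\frac12\sqrt s\max\{1,\vartheta^{-1/2}\}$. Dividing the two bounds gives (5.2). ∎

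Thus (4.10) is optimal, apart from the difference between $t$ and $m$. In particular, a bounded constant in all $\kappa$-equivalent norms requires $m\gtrsim\min\{\kappa s,N\}$.

**Remark 5.4 (The $\ell_1$ estimate).** Fix points satisfying (3.3), with $N\ge2m$. Consider any deterministic decoder whose output satisfies $A\mathbf c^\#=\mathbf u$, such as (3.1) with $\eta=0$. By (4.1), its error $\mathbf h$ obeys $\|\mathbf h\|_{\mathcal W,1}\ge4\sqrt t\,\|\mathbf h\|_{\mathcal W,2}$. The pair from Theorem 5.3 therefore has
$$\|\mathbf c-\mathbf c^\#\|_{\mathcal W,1}\ge\frac14\sqrt{\frac tm}\,\Big(\kappa\sqrt{\frac sm}+\sqrt\kappa\Big)\sigma_s(\mathbf c)_{\mathcal W,1}.$$
So (4.11) is sharp for (3.1), up to powers of $m/t$. Oversampling does not remove the factor $\sqrt\kappa$.

The factor $K$ in Theorem 4.7 is also necessary.

**Proposition 5.5.** *Let $A\in\mathbb R^{m\times N}$ with $m<\min\{N,(K-1)s\}$, and let $C_0>0$. There are $K$ Hilbert norms on $\mathbb R^{m+1}$ for which no decoder $A\mathbf c\mapsto\mathbf c^\#$ satisfies*
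$$\|\mathbf c-\mathbf c^\#\|_{\mathcal W_k,2}\le C_0\,\sigma_s(\mathbf c)_{\mathcal W_k,1}\qquad\text{for all $\mathbf c$ and $k$.}$$

*Proof.* Put $\ell=m+1$. Let $g\in\mathbb R^\ell$ be a unit null vector of the first $\ell$ columns of $A$. For $\nu\le\ell$, put $c_\nu=e_\nu$ and $c'_\nu=e_\nu-g_\nu g$, where the $e_\nu$ are the coordinate vectors. Set all other entries to zero. Then $A\mathbf c=A\mathbf c'$.

Cover $\{1,\dots,\ell\}$ by sets $B_1,\dots,B_{K-1}$ of size at most $s$. Define
$$\|v\|_{\mathcal W_k}^2=\|v_{B_k}\|_2^2+\epsilon^2\|v\|_2^2\quad(k<K),\qquad\|v\|_{\mathcal W_K}^2=(v\cdot g)^2+\epsilon^2\|v\|_2^2.$$
We have $\sigma_s(\mathbf c)_{\mathcal W_k,1}\le\ell\epsilon$ for $k<K$, and $\sigma_s(\mathbf c')_{\mathcal W_K,1}\le\ell\epsilon$.

The common output would thus be within $O(\epsilon)$ of $\mathbf c$ in the Euclidean norm, and within $O(\epsilon)$ of $\mathbf c'$ in $\mathcal W_K$. For small $\epsilon$ this contradicts $\|\mathbf c-\mathbf c'\|_{\mathcal W_K,2}\ge1$. ∎

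## 6. Results for the parameterized elliptic PDE

We now use the orthonormal Legendre basis $(L_\nu)$. Write
$$\omega_\nu=\|L_\nu\|_\infty=\prod_j\sqrt{2\nu_j+1},\qquad\rho^\nu=\prod_j\rho_j^{\nu_j}.$$

### 6.1. Faster convergence in $L^2(D)$

Let $\Pi$ be the orthogonal projector of $L^2(D)^n$ onto $\nabla H_0^1(D)$, and let $K_r$ be its norm on $L^r(D)^n$. On bounded Lipschitz domains, the Dirichlet Laplacian is an isomorphism $W_0^{1,r}\to W^{-1,r}$ for $r$ near $2$ [17]. Hence $K_r<\infty$ for such $r$, and $K_r\to1$ as $r\to2$ by interpolation. We may therefore fix $r\in[6/5,2)$ with $K_r\theta<1$.

**Theorem 6.1.** *Assume (A1) and (A2), and let $\mathcal J=\{\nu:\rho^\nu\le t^{\alpha+1}\}$. Fix $\delta>0$ and draw $m\ge C_\delta t^{1+\delta}$ independent uniform samples. Solve (3.2) in the energy norm. With probability at least $1-t^{-1}-N^{-\log^3N}$,*
$$\|u-u^\#\|_{L^2_\varrho(\mathcal U;L^2(D))}\le C\,t^{-\alpha-\frac{2-r}{4(1+\alpha r)}}.$$
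*The constants are independent of $d$ and $t$.*

*Proof.* We first prove weighted summability of the coefficients by Meyers' perturbation argument [18]. Related estimates in non-Hilbertian Sobolev norms appear in [6].

For $g=\sum_\nu\omega_\nu\gamma_\nu L_\nu$ with $\gamma_\nu\in\mathbb R^n$, put $|g|_r^r=\sum_\nu\omega_\nu^2(\rho^\nu|\gamma_\nu|)^r$. By the Legendre recurrence, multiplication by $y_j$ replaces $\gamma_\nu$ by the convex combination
$$\frac{(\nu_j+1)\gamma_{\nu+e_j}+\nu_j\gamma_{\nu-e_j}}{2\nu_j+1}.$$
Apply Jensen's inequality and sum over $\nu$. The total weight of $|\gamma_\mu|^r$ is at most $\rho_j^r\,\omega_\mu^2(\rho^\mu)^r$, because $\mu_j+(\mu_j+1)=2\mu_j+1$. Hence $|y_jg|_r\le\rho_j|g|_r$.

In the norm $\big(\int_D|g(x,\cdot)|_r^r\,dx\big)^{1/r}$, multiplication by $a-1$ therefore has norm at most $\theta$. The projector $\Pi$ acts on each coefficient separately and has norm at most $K_r$. With $F=\nabla(-\Delta)^{-1}f$, the weak form of (2.1) gives
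$$\nabla u=\sum_{k\ge0}\big(-\Pi(a-1)\big)^kF.\tag{6.1}$$
This series converges in the norm just defined, and also in its analogue with exponent $2$. Since $W_0^{1,r}(D)\subset L^2(D)$ and $\omega_\nu\ge1$, we obtain
$$\sum_\nu(\rho^\nu\|c_\nu\|_{\mathcal V})^2+\sum_\nu(\rho^\nu\|c_\nu\|_{L^2(D)})^r\le C.\tag{6.2}$$

By (A1) and (A2), $\sum_\nu(\rho^\nu)^{-1/\alpha}=\prod_j(1-\rho_j^{-1/\alpha})^{-1}\le C$. Hölder's inequality now gives
$$\|\mathbf c\|_{\mathcal V,p}+\|\mathbf c\|_{L^2(D),q}\le C,\qquad\frac1p=\alpha+\frac12,\quad\frac1q=\alpha+\frac1r.$$
The same product bound gives $N\le Ct^{(\alpha+1)/\alpha}$.

For every $\epsilon>0$ we have $\omega_\nu\le C_\epsilon(\rho^\nu)^\epsilon$. Indeed, $\sup_k\sqrt{2k+1}\,\rho_j^{-\epsilon k}$ is bounded uniformly in $j$. It equals $1$ when $\rho_j^\epsilon\ge\sqrt3$, which by (A2) excludes only a bounded number of indices. So $m\ge C_\delta t^{1+\delta}$ implies (3.4).

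By (6.2), $\|u-u_{\mathcal J}\|_{L^2_\varrho(\mathcal U;\mathcal V)}\le Ct^{-\alpha-1}$. Markov's inequality gives $\|\mathbf e\|_{\mathcal V,2}\le Ct^{-1/p}$ with probability at least $1-t^{-1}$. On this event $\lambda\le Ct^{-1/p}$.

By Poincaré's inequality, a multiple of the $L^2(D)$ norm is admissible. Apply (4.6) and (4.9), and note that
$$\frac{1-q/2}p=\alpha+\frac{2-r}{4(1+\alpha r)}.\qquad∎$$

### 6.2. Sharpness for local energy errors

The second term of (4.8) is needed for actual solutions of (2.1). Take $D=(0,1)$ and $f=1$. Divide $D$ into $d=16m$ equal intervals $I_j$, and let
$$a=1+\tau\sum_{j=1}^dy_j\mathbf 1_{I_j},\qquad0<\tau\le\frac1{40}.$$

**Proposition 6.2.** *Let $s$ divide $m$, and let $\hat u$ take its values in a subspace of $\mathcal V$ of dimension at most $m$. Then its energy error is at least $\tau/40$. Moreover, for some union $D_0$ of $s$ consecutive intervals and $\|v\|_{\mathcal W}=\|v'\|_{L^2(D_0)}$,*
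$$\|u-\hat u\|_{L^2_\varrho(\mathcal U;\mathcal W)}\ge\frac\tau{80}\sqrt{\frac sm}.\tag{6.3}$$
*If $\mathcal J$ contains all indices of degree at most one and $\tau$ is small enough, depending on $\mathcal J$, then in case 1 of Theorem 4.3,*
$$\sigma_{s+1}(\mathbf c)_{\mathcal W,1}\le C\tau\sqrt{s/m},\qquad\lambda\le C\tau\sqrt m/t.$$

*Proof.* Here $F=\frac12-x$ and $\Pi g=g-\int_Dg$. By (6.1),
$$u'=F-\tau\sum_jy_j\Big(F\mathbf 1_{I_j}-\int_{I_j}F\Big)+\mathcal R,\qquad\sup_y\|\mathcal R(y)\|_{L^2(D)}\le\tau^2.\tag{6.4}$$
In $L^2(0,1/4)$, the derivatives of the values of $\hat u$, together with the constants, span a space of dimension at most $2m$. The $4m$ functions $F\mathbf 1_{I_j}$ supported there are orthogonal, and each has squared norm at least $1/(16d)$. Their squared distances to that space therefore sum to at least $2m/(16d)=1/128$.

The $y_j$ are independent and centered, with variance $1/3$. So the error on $(0,1/4)$ is at least $\tau/\sqrt{384}-\tau^2\ge\tau/40$. Dividing $(0,1/4)$ into $4m/s$ equal pieces gives (6.3).

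By (6.4), the coefficient of $y_j$ has $\mathcal V$-norm at most $\tau d^{-1/2}+O(\tau^2)$. If $I_j\not\subset D_0$, its $\mathcal W$-seminorm is at most $\tau d^{-1}\sqrt{s/d}+O(\tau^2)$. The coefficients of higher degree and $\mathbf e$ are $O(\tau^2)$, with constants depending on $\mathcal J$. Summing these bounds proves the last assertion. ∎

By Remark 3.1, the proposition applies to SCS. Up to constants, the error (6.3) is at least $\sqrt s$ times the first term of (4.8), taken with $s+1$ terms. It attains the second term up to the factor $m/t$.

With $\tau=m^{-\alpha}/40$ and $\rho_j=1/(2\tau)$, these problems satisfy (A1) and (A2) with constants independent of $m$. The energy exponent $\alpha$ of SCS therefore cannot be improved uniformly over this class, although its $L^2(D)$ exponent is larger.

### 6.3. Regularization with nodal values

The authors of [14] distinguish SCS from joint-sparse recovery of finite element coefficient vectors, which regularizes with their Euclidean norm. Let $\mathcal V$ now carry that norm, suitably scaled, and let $\mathcal W$ be the energy norm. Then $\kappa$ is the square root of the condition number of the stiffness matrix, which is $O(h^{-1})$ on quasi-uniform meshes. For exact data, (4.10) shows that oversampling by $h^{-1}$ restores the energy estimate. Norm equivalence alone would require $h^{-2}$.

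The dependence on $h$ is real. Take piecewise linear elements on a uniform mesh of $(0,1)$, with $h\le1/(4m)$, $N\ge2m$ and $s\le m$. Orthonormal eigenvectors of the stiffness matrix have energy norms proportional to $\sin(k\pi h/2)$.

Let $\mathbf c$ have $2m$ nonzero entries, orthonormal in $\mathcal V$. By Remark 3.1, the entries of a minimizer span at most $m$ dimensions, so its squared $\mathcal V$-error is at least $m$. Some $s$ of the $2m$ directions therefore carry squared error at least $s/2$.

Map these directions isometrically to the $s$ highest eigenvectors, and map the others to the lowest ones. Minimizers are mapped to minimizers. For the resulting signal,
$$\|\mathbf c-\mathbf c^\#\|_{\mathcal W,2}\ge\frac{c\,s}{m^2h}\cdot\frac{\sigma_s(\mathbf c)_{\mathcal W,1}}{\sqrt s}.$$
For fixed $m$ and $s\le t$ under (3.3), the best constant in the energy estimate for nodal regularization is thus of exact order $h^{-1}$.

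## 7. Conclusion

Under the RIP, one SCS reconstruction adapts to the sparsity of the solution in every weaker Hilbertian seminorm. On the classes $\mathcal K_{p,q}$, this raises the exponent of [14] to $(1-q/2)/p$. No method that is not told the seminorm can raise it further. For bounded orthonormal systems and exact data, accuracy in all $\kappa$-equivalent norms costs a factor $\kappa$ in samples, and accuracy in $K$ arbitrary norms costs a factor $K$, up to logarithms.

Three questions remain open. We have not determined the logarithmic factors. The lower bound for single functionals is proved only for the Chebyshev system and nonadaptive points. Finally, Theorem 5.2 concerns classes defined by coefficient summability, and we do not claim that the exponent in Theorem 6.1 is optimal for diffusion problems.
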